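# Alternating minimization of f-divergences on finite spaces and the range of the Csiszár–Tusnády theorem

Claude

*Autonomous unpublished manuscript*

**Abstract** For every strictly convex function $f$, the iterative proportional fitting procedure (IPF procedure) minimizes the f-divergence between two convex sets alternately in its first and second argument. This paper determines the functions $f$ for which this method reaches the minimum for all pairs of compact convex sets of probability vectors on a finite space, provided that the starting vector is positive and each set contains a positive vector. It does so if and only if $f$ is twice continuously differentiable, $xf''(x)$ is nonincreasing and $x^2f''(x)$ is nondecreasing. In this case the odd-step and even-step subsequences converge to a closest pair, which depends continuously on the starting vector, and the excess divergence after $n$ steps is $o(1/n)$. For every other strictly convex $f$ the method can stall above the minimum on a space of five points. The variant that always minimizes in the first argument converges to a closest pair for all such problems if and only if, in addition, the divergence is symmetric.

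**Keywords** Alternating minimization · f-divergence · f-projection · Iterative proportional fitting · Accumulation points · Hellinger distance · $\chi^2$-divergence

**Mathematics Subject Classification** 62B10 · 62H17 · 65K05 · 90C25

## 1 Introduction

The IPF procedure adjusts a nonnegative matrix to prescribed marginals by rescaling its rows and columns in turn. Its theory rests on I-divergence. Csiszár [5] identifies the limit matrix as an I-projection. When the marginals cannot be matched, Gietl and Reffel [9] obtain separate limits for the odd steps and the even steps. Their tool is the theorem of Csiszár and Tusnády [6], by which alternating minimization of I-divergence between two convex sets leads to the minimum.

In [10], Gietl and Reffel study the IPF procedure alongside general f-projections. They prove that f-projections are continuous, and they point out that the IPF limit matrix need not be an f-projection [10, Remark 3.4]. The single steps behave differently. Each of them minimizes every f-divergence, and does so in either argument. The IPF procedure is therefore an alternating minimization of all f-divergences at once. This raises the question which of them are able to explain its convergence. *For which $f$ does the theorem of Csiszár and Tusnády hold for arbitrary convex sets?*

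We answer this question for strictly convex $f$, finite spaces, positive starting vectors and compact convex sets of probability vectors that each contain a positive vector. The theorem holds precisely when $f$ is twice continuously differentiable and

$$x f''(x)\ \text{ is nonincreasing},\qquad x^2f''(x)\ \text{ is nondecreasing}. \tag{1.1}$$

The condition admits Hellinger distance, Jensen–Shannon divergence, Jeffreys divergence and all power divergences between the two I-divergences. It excludes both $\chi^2$-divergences and triangular discrimination.

Joint convexity does not settle the matter, because an f-divergence is not differentiable where its arguments have a common zero. General results on block coordinate descent, such as those of Tseng [14], need a regularity property that can fail at such points. Yet these points occur as limits whenever entries of the IPF sequence fade to zero.

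Bauschke, Combettes and Noll [2] extend the Csiszár–Tusnády theory to a class of jointly convex Bregman distances. However, I-divergence is essentially the only f-divergence that is a Bregman distance (see Jiao et al. [11]). Eggermont and LaRiccia [8] and Byrne and Lee [4] study Hellinger distance and Pearson's $\chi^2$-divergence for the particular sets that arise from a nonnegative linear system. Eckstein and Lakhal [7] allow general f-divergences in a different, dual procedure with a fixed reference measure. We are not aware of an earlier characterization.

Three ideas are borrowed. Teboulle [13] and Auslender and Teboulle [1] use I-divergence as a Lyapunov function for proximal steps whose kernel $F$ satisfies $1-1/y\le F'(y)\le\log y$. Applying such a monotonicity to an accumulation point is the closing argument of [6]. Counterexamples built by fitting convex objects around a prescribed sequence are familiar from Bolte and Pauwels [3].

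Section 2 sets up the procedure and discusses condition (1.1). Section 3 proves that the condition is sufficient, with a rate of convergence and continuous dependence on the starting vector. Section 4 proves that it is necessary, without any smoothness assumption, and arrives at the characterization (Theorem 4.3). Section 5 treats the variant in which every step is an f-projection in the first argument. Section 6 lists open questions.

Throughout, $\Delta_k$ is the set of probability vectors in $\mathbb R^k$, and $\langle\cdot,\cdot\rangle$ is the standard inner product. A vector is *positive* when all its entries are. A subscript $+$ stands for a sum over the index it replaces, except in $f'_+$ and $f'_-$, which denote right and left derivatives.

## 2 Alternating minimization of f-divergences

We define the procedure, identify the IPF procedure as a special case, and restate condition (1.1) in a form that involves first derivatives only.

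Let $f:(0,\infty)\to\mathbb R$ be strictly convex. Then $\tilde f(x):=xf(1/x)$ is strictly convex as well, and the subdifferentials are related by

$$\partial\tilde f(1/x)=f(x)-x\,\partial f(x). \tag{2.1}$$

The values $f(0)$ and $\tilde f(0)$ are defined as limits and may be $\infty$. For $v,w>0$ we put $\mathfrak f(v,w):=wf(v/w)$, $\mathfrak f(0,w):=wf(0)$, $\mathfrak f(v,0):=v\tilde f(0)$ and $\mathfrak f(0,0):=0$. The *f-divergence* of nonnegative vectors is

$$D_f(s\,|\,t):=\sum_i\mathfrak f(s_i,t_i)=D_{\tilde f}(t\,|\,s).$$

It is jointly convex and lower semicontinuous (Rockafellar [12, Corollary 8.5.2]).

A minimizer of $D_f(\cdot\,|\,t)$ on a compact convex set $\mathcal M$ is an *f-projection* of $t$ on $\mathcal M$. Let $t$ and $s\in\mathcal M$ be positive. By strict convexity, $s$ is the unique f-projection of $t$ if there are $\gamma_i\in\partial f(s_i/t_i)$ with

$$\langle\gamma,u-s\rangle\ge0\quad\text{for all }u\in\mathcal M. \tag{2.2}$$

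For differentiable $f$ this condition is also necessary.

A *two-set problem* $(t,\mathcal M_1,\mathcal M_2)$ consists of a positive vector $t\in\Delta_k$ and two compact convex subsets of $\Delta_k$, each containing a positive vector. A minimizer of $D_f$ on $\mathcal M_1\times\mathcal M_2$ is a *closest pair*, and $d^*$ denotes the minimum. We write $(f_n,\mathcal M_n):=(f,\mathcal M_1)$ for odd $n$ and $(f_n,\mathcal M_n):=(\tilde f,\mathcal M_2)$ for even $n$. An *alternating minimization sequence* (*AM sequence*) starts at $s(0):=t$ and continues as follows.

- For odd $n$, the vector $s(n)$ minimizes $D_f(\cdot\,|\,s(n-1))$ on $\mathcal M_1$.
- For even $n$, the vector $s(n)$ minimizes $D_f(s(n-1)\,|\,\cdot)$ on $\mathcal M_2$.

In both cases $s(n)$ is an $f_n$-projection of $s(n-1)$ on $\mathcal M_n$. The values $d_n:=D_{f_n}(s(n)\,|\,s(n-1))$ satisfy $d_2\ge d_3\ge\dots\ge d^*$.

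**Example 2.1.** Let $A$ be a nonnegative matrix without zero rows or columns, and let $r$ and $c$ be positive marginals. We normalize $a_{++}=r_+=c_+=1$, which changes the IPF iterates by constant factors only. Take the support of $A$ as the underlying space. Let $\mathcal M_1$ consist of the probability vectors with row sums $r$, and $\mathcal M_2$ of those with column sums $c$. For positive $t$ and $s\in\mathcal M_1$, Jensen's inequality gives

$$\sum_j t_{ij}f(s_{ij}/t_{ij})\ge t_{i+}f(r_i/t_{i+}),$$

with equality only if $s_{ij}=r_it_{ij}/t_{i+}$ for all $j$. The same applies to $\tilde f$ and the columns. Hence, for every $f$, the AM sequence of $(A,\mathcal M_1,\mathcal M_2)$ is the IPF sequence. ◇

We call a strictly convex function $f$ *admissible* when it is twice continuously differentiable and satisfies (1.1).

**Lemma 2.2** (Admissible functions). *Let $f$ be strictly convex.*

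*(i) The function $f$ is admissible if and only if both $u\mapsto f'_+(e^u)$ and $u\mapsto\tilde f'_+(e^u)$ are concave. In particular, $f$ is admissible if and only if $\tilde f$ is.*

*(ii) If $f$ is admissible, then $f''>0$, and $f'(x)\to-\infty$ as $x\to0$.*

*(iii) If $f$ is admissible, every two-set problem has a unique AM sequence, and it consists of positive vectors.*

*Proof.* (i) For twice differentiable $f$, the derivatives of the two functions at $u=\log x$ and at $u=-\log x$ are $xf''(x)$ and $x^{-1}\tilde f''(1/x)=x^2f''(x)$, respectively. So it only remains to show that concavity forces smoothness.

Let both functions be concave. They are then continuous, so $g:=f'$ and $\tilde g:=\tilde f'$ exist. Their one-sided derivatives satisfy $g'_-\ge g'_+$ and $\tilde g'_-\ge\tilde g'_+$. Differentiating (2.1) gives $\tilde g'_\mp(1/x)=x^3g'_\pm(x)$. Hence $g'_-=g'_+$, and a differentiable concave function has a continuous derivative.

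(ii) If $f''(x_0)=0$, then $f''$ vanishes on $[x_0,\infty)$, contradicting strict convexity. The second claim follows from $f''(x)\ge f''(1)/x$ for $x\le1$.

(iii) Let $s(n-1)$ be positive, and let $s\in\mathcal M_n$ have a zero entry. Either $D_{f_n}(s\,|\,s(n-1))=\infty$, or by (ii) the derivative at $s$ towards a positive vector of $\mathcal M_n$ is $-\infty$. So $s(n)$ is positive, and it is unique by strict convexity. □

**Example 2.3.** The power divergence with $f''(x)=x^{\nu-2}$ is admissible exactly for $0\le\nu\le1$. This range includes reversed I-divergence ($\nu=0$), Hellinger distance ($\nu=1/2$) and I-divergence ($\nu=1$). It excludes the $\chi^2$-divergences of Pearson ($\nu=2$) and Neyman ($\nu=-1$).

Jensen–Shannon divergence, with $f''(x)=1/(x+x^2)$, and Jeffreys divergence, with $f''(x)=1/x+1/x^2$, are admissible. Triangular discrimination, with $f''(x)=8/(1+x)^3$, is not. ◇

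## 3 Convergence for admissible functions

The plan is to rescale the two sets, entry by entry, so that every closest pair merges into one common point. The first lemma provides the scaling factors, including those for entries in which both members of the pair vanish.

**Lemma 3.1** (Ratios of closest pairs). *Let $f$ be admissible and let $(t,\mathcal M_1,\mathcal M_2)$ be a two-set problem. There is a positive vector $\xi$, independent of $t$, with the following property. Put $\alpha_i:=f'(\xi_i)$ and $\beta_i:=f(\xi_i)-\xi_if'(\xi_i)$. Then every closest pair $(\sigma,\tau)$ satisfies*

$$\sigma_i=\xi_i\tau_i\ \text{ for all }i,\qquad\langle\alpha,\sigma\rangle=\min_{u\in\mathcal M_1}\langle\alpha,u\rangle,\qquad\langle\beta,\tau\rangle=\min_{u\in\mathcal M_2}\langle\beta,u\rangle, \tag{3.1}$$

*and $d^*=\langle\alpha,\sigma\rangle+\langle\beta,\tau\rangle$.*

*Proof.* Fix one closest pair $(\sigma,\tau)$. The relative interior of $\mathcal M_1\times\mathcal M_2$ consists of positive vectors, so it lies in the interior of the domain of $D_f$. By the optimality criterion for convex programs [12, Theorem 27.4], $D_f$ has a subgradient $(\alpha,\beta')$ at $(\sigma,\tau)$ such that $\sigma$ minimizes $\langle\alpha,\cdot\rangle$ on $\mathcal M_1$ and $\tau$ minimizes $\langle\beta',\cdot\rangle$ on $\mathcal M_2$. As $\mathfrak f$ is positively homogeneous, we have

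$$\mathfrak f(v,w)\ge\alpha_iv+\beta_i'w\quad\text{for all }v,w\ge0,\quad\text{with equality at }(\sigma_i,\tau_i). \tag{3.2}$$

Suppose $\alpha_i\ge f'(x)$ for all $x$. Then $\beta_i'\le f(x)-xf'(x)=\tilde f'(1/x)$, which tends to $-\infty$ as $x\to\infty$. This is impossible, so by Lemma 2.2 (ii) there is $\xi_i>0$ with $\alpha_i=f'(\xi_i)$.

Taking $(v,w)=(\xi_i,1)$ in (3.2) shows $\beta_i'\le\beta_i$. Strict convexity gives

$$\mathfrak f(v,w)\ge\alpha_iv+\beta_iw\quad\text{for all }v,w\ge0,\quad\text{with equality exactly for }v=\xi_iw. \tag{3.3}$$

Comparing (3.2) and (3.3) at $(\sigma_i,\tau_i)$ yields $\sigma_i=\xi_i\tau_i$ and $(\beta_i-\beta_i')\tau_i=0$. Thus $\tau$ also minimizes $\langle\beta,\cdot\rangle$ on $\mathcal M_2$, and all claims hold for the fixed pair.

For any other closest pair $(\sigma',\tau')$, the chain

$$d^*=D_f(\sigma'\,|\,\tau')\ge\langle\alpha,\sigma'\rangle+\langle\beta,\tau'\rangle\ge d^*$$

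consists of equalities. This proves (3.1) for that pair. □

An admissible function $F$ is *normalized* when $F(1)=F'(1)=0$ and $F''(1)=1$. Then $\tilde F$ is normalized, too. We split $F=\varphi_F+\psi_F$, where

$$\varphi_F(y):=yF'(y)-y+1,\qquad\psi_F(y):=F(y)-\varphi_F(y)=y\,\varphi_{\tilde F}(1/y). \tag{3.4}$$

The last equation follows from (2.1). We further define

$$B_F(x,y):=F(x)-F(y)-F'(y)(x-y),\qquad K_F(x,y):=\psi_F(x)+\varphi_F(y)+B_F(x,y).$$

A single step will control only the part $\varphi_F$, which may vanish identically. The next lemma recovers $F$ from consecutive steps.

**Lemma 3.2** (Scalar inequalities). *Let $F$ be admissible and normalized, and let $x,y>0$.*

*(i) We have $1-1/y\le F'(y)\le\log y$.*

*(ii) The functions $\varphi_F$ and $\psi_F$ vanish at $1$, are nonincreasing on $(0,1]$ and are nondecreasing on $[1,\infty)$.*

*(iii) If $x\le1/2$, then $K_F(x,y)\ge1/16$.*

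*(iv) If $y\le2$, then $F(y)\le33\,K_F(x,y)$.*

*Proof.* (i) By (1.1), $F''(y)$ lies between $1/y$ and $1/y^2$. Integration from $1$ to $y$ gives the claim.

(ii) For $\psi_F$ this follows from $\psi_F'(y)=1-yF''(y)$. The function $h(y):=y^2F''(y)$ is nondecreasing with $h(1)=1$, and

$$\varphi_F'(y)=\int_1^y\frac{h(u)}{u^2}\,du+\frac{h(y)}y-1.$$

For $y\ge1$, the bound $h\ge1$ gives $\varphi_F'(y)\ge0$. For $y\le1$, the bound $h\ge h(y)$ on $[y,1]$ gives $\varphi_F'(y)\le h(y)-1\le0$.

(iii) Let $\mu$ be the median of $1$, $x$ and $y$. It lies between any two of these numbers. By (ii), $\psi_F(x)+\varphi_F(y)\ge F(\mu)$. Moreover,

$$B_F(x,y)-B_F(x,\mu)-B_F(\mu,y)=(F'(\mu)-F'(y))(x-\mu)\ge0.$$

Hence $K:=K_F(x,y)$ satisfies

$$K\ge F(\mu)+B_F(x,\mu)+B_F(\mu,y). \tag{3.5}$$

On $(0,1]$ we have $F''\ge1$. For $x\le1/2$ this gives $K\ge\frac12(1-\mu)^2+\frac12(\mu-x)^2\ge\frac14(1-x)^2\ge\frac1{16}$.

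(iv) In the same way, (3.5) gives $K\ge\frac14(1-y)^2$ for $y\le1$. On $[1/2,1]$ we have $F''\le4$, so there $F(y)\le2(1-y)^2\le8K$. On $[1,2]$ we have $1/4\le F''\le1$, so there $K\ge\frac1{16}(y-1)^2$ and $F(y)\le\frac12(y-1)^2\le8K$.

Finally let $y<1/2$, so that $K\ge1/16$. Choose $y_0\in(y,1)$ with $|F'(y_0)|=|F'(y)|/2$. By (3.5),

$$K\ge\int_y^\mu\big(|F'(y)|-|F'(u)|\big)\,du+\int_\mu^1|F'(u)|\,du\ge\int_{y_0}^1|F'(u)|\,du=F(y_0),$$

because both integrands are nonnegative and are at least $|F'(u)|$ for $u\ge y_0$. By (i), $F(y)-F(y_0)\le2y_0|F'(y_0)|\le2$. Therefore $F(y)\le K+2\le33K$. □

For nonnegative vectors we use I-divergence in the form $I(w\,|\,z):=\sum_i\big(w_i\log(w_i/z_i)-w_i+z_i\big)$. It is nonnegative and vanishes only for $z=w$.

**Theorem 3.3** (Convergence to a closest pair). *Let $f$ be admissible and let $(s(n))$ be the AM sequence of a two-set problem $(t,\mathcal M_1,\mathcal M_2)$.*

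*(i) For $\xi$ as in Lemma 3.1 and every closest pair $(\sigma,\tau)$,*

$$\sum_{n\ge3}(d_n-d^*)\le100\sum_i\xi_i^2f''(\xi_i)\Big(\tau_i\log\frac{\tau_i}{t_i}-\tau_i+t_i\Big)+50\,(d_2-d^*). \tag{3.6}$$

*In particular, $d_n-d^*=o(1/n)$.*

*(ii) The pairs $(s(2n+1),s(2n))$ converge to a closest pair.*

*Proof.* Step I rescales the problem. Steps II and III produce two telescoping inequalities, from which step IV derives statement (i). Step V proves statement (ii).

I. Define the normalized admissible functions

$$F_i(y):=\frac{f(\xi_iy)-f(\xi_i)-\xi_if'(\xi_i)(y-1)}{\xi_i^2f''(\xi_i)}.$$

For odd $n$, let $F_{n,i}:=F_i$ and $\ell_n(u):=\langle\alpha,u-\sigma\rangle$, and let $L_n$ be the diagonal matrix with entries $\xi_if''(\xi_i)$. For even $n$, let $F_{n,i}:=\tilde F_i$ and $\ell_n(u):=\langle\beta,u-\tau\rangle$, and let $L_n$ have the diagonal entries $\xi_i^2f''(\xi_i)$. By Lemma 3.1, $\ell_n\ge0$ on $\mathcal M_n$, and $L_1\sigma=L_2\tau=:w$.

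Substituting the definitions gives, for positive $u$ and $v$,

$$D_{f_n}(u\,|\,v)-d^*=\sum_i(L_{n-1}v)_i\,F_{n,i}\Big(\frac{(L_nu)_i}{(L_{n-1}v)_i}\Big)+\ell_n(u)+\ell_{n-1}(v). \tag{3.7}$$

Put $z(n):=L_ns(n)$. For $n\ge1$ put $y_i(n):=z_i(n)/z_i(n-1)$ and

$$e_n:=\ell_n(s(n)),\qquad R_{n,i}:=z_i(n-1)F_{n,i}(y_i(n)),\qquad E_{n,i}:=z_i(n-1)\varphi_{F_{n,i}}(y_i(n)).$$

These numbers are nonnegative. By (3.7),

$$d_n-d^*=R_{n,+}+e_n+e_{n-1}\quad\text{for }n\ge2, \tag{3.8}$$

and the optimality condition (2.2) for step $n$ becomes

$$\sum_iF_{n,i}'(y_i(n))\big((L_nu)_i-z_i(n)\big)+\ell_n(u)-e_n\ge0\quad\text{for all }u\in\mathcal M_n. \tag{3.9}$$

II. In (3.9) take $u=\sigma$ or $u=\tau$ according to parity, so that $L_nu=w$ and $\ell_n(u)=0$. Together with Lemma 3.2 (i) this gives

$$\sum_iw_i\log y_i(n)\ge\sum_iw_iF'_{n,i}(y_i(n))\ge\sum_iz_i(n)F'_{n,i}(y_i(n))+e_n.$$

Adding $z_+(n-1)-z_+(n)$ to both ends, we obtain

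$$I(w\,|\,z(n-1))-I(w\,|\,z(n))\ge E_{n,+}+e_n\ge0\quad\text{for }n\ge1. \tag{3.10}$$

Hence $\sum_{n\ge1}(E_{n,+}+e_n)\le I(w\,|\,z(0))$.

III. Let $n\ge2$. Apply (3.9) to step $n+1$ with $u=s(n-1)$. Since $R_{n,i}=z_i(n)F_{n+1,i}(1/y_i(n))$, equation (3.8) yields

$$d_n-d_{n+1}\ge\sum_iz_i(n)\,B_{F_{n+1,i}}\big(1/y_i(n),\,y_i(n+1)\big).$$

By (3.4) we also have $E_{n,i}=z_i(n)\psi_{F_{n+1,i}}(1/y_i(n))$. Thus the nonnegative numbers

$$C_{n,i}:=z_i(n)\,K_{F_{n+1,i}}\big(1/y_i(n),\,y_i(n+1)\big)$$

satisfy $E_{n,i}\le C_{n,i}$ and

$$C_{n,+}\le E_{n,+}+E_{n+1,+}+d_n-d_{n+1}. \tag{3.11}$$

IV. Let $n\ge2$. If $y_i(n+1)\le2$, Lemma 3.2 (iv) gives $R_{n+1,i}\le33\,C_{n,i}$.

If $y_i(n+1)>2$, Lemma 3.2 (iii) gives $z_i(n+1)\le16\,C_{n+1,i}$. For $y\ge1$, convexity implies $F(y)\le yF'(y)\le\varphi_F(y)+y$. So in this case

$$R_{n+1,i}\le E_{n+1,i}+z_i(n+1)\le17\,C_{n+1,i}.$$

Summing over $n$ and $i$ and using (3.11), we get

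$$\sum_{n\ge3}R_{n,+}\le50\sum_{n\ge2}C_{n,+}\le100\sum_{n\ge1}E_{n,+}+50\,(d_2-d^*).$$

By (3.8) and step II, the left side of (3.6) is at most $100\,I(w\,|\,z(0))+50\,(d_2-d^*)$, which is the right side. A nonincreasing summable sequence is $o(1/n)$.

V. Take an accumulation point of the pairs $(s(2n+1),s(2n))$. By statement (i) and lower semicontinuity it is a closest pair, so we may use it as $(\sigma,\tau)$ in steps I and II. Then $I(w\,|\,z(n))$ tends to $0$ along a subsequence, and by (3.10) along the whole sequence. Hence $z(n)\to w$, which is statement (ii). □

The same Lyapunov function carries the continuity of single f-projections over to the limit.

**Corollary 3.4** (Continuity of the limit pair). *Let $f$ be admissible and fix the sets of a two-set problem. The limit pair in Theorem 3.3 is a continuous function of the positive starting vector.*

*Proof.* Let $t^m\to t$, all vectors being positive. The matrices $L_n$ do not depend on the starting vector. Let $z^m(n)$ and $z(n)$ be the rescaled AM sequences, with limits $w^m$ and $w$. Given $\varepsilon>0$, choose $N$ with $I(w\,|\,z(N))<\varepsilon$.

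The f-projection on a fixed compact convex set is continuous at positive vectors [10, Theorem 2.4]. That theorem assumes $f(0)<\infty$, but its proof applies unchanged to $f(0)=\infty$ when the projections are positive. Hence $z^m(N)\to z(N)$, and $I(w\,|\,z^m(N))<\varepsilon$ for large $m$. Inequality (3.10) and lower semicontinuity give $I(w\,|\,w^m)\le\varepsilon$. Thus $w^m\to w$. □

## 4 Stalling for inadmissible functions

In this section $f$ is an arbitrary strictly convex function, and $g_n$ denotes the right derivative of $f_n$. We construct AM sequences on five points in which the last two entries fade to zero while their ratios oscillate. If $f$ is not admissible, the oscillation hides a direction of descent from every single step.

The monotone function $g_1$ is differentiable almost everywhere. Fix points of differentiability $\xi_1<1<\xi_2$. Choose $\sigma,\tau\in\Delta_5$ with support $\{1,2\}$ and $\sigma_i=\xi_i\tau_i$ for $i=1,2$. We set

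$$\begin{aligned}\bar s(n)&:=\sigma,&\pi_i(n)&:=g_1(\xi_i)&&\text{for odd }n,\\ \bar s(n)&:=\tau,&\pi_i(n)&:=g_2(1/\xi_i)&&\text{for even }n,\end{aligned}$$

where $i=1,2$. Note that $\pi_1(n)\ne\pi_2(n)$. The constants in the $O$-terms below depend neither on the step numbers nor on $\varepsilon$.

**Lemma 4.1** (Prescribed fading entries). *Let $a,b,c>0$ with $abc^2<1$. For all small $\varepsilon>0$ there are positive vectors $s(n)\in\Delta_5$, $n\ge0$, and subgradients $\gamma_i(n)\in\partial f_n(s_i(n)/s_i(n-1))$, $n\ge1$, with the following properties.*

*(i) The difference $s(n)-\bar s(n)$ is $O(\varepsilon)$, and it tends to $0$ as $n\to\infty$.*

*(ii) We have $\gamma(n)=O(1)$, and $\gamma_i(n)=\pi_i(n)+O(\varepsilon)$ for $i=1,2$. The sum $\gamma_4(n)+\gamma_5(n)$ equals $g_1(a)+g_1(b)$ for odd $n$ and $2g_2(c)$ for even $n$.*

*(iii) If $m\ge0$ and $n\ge1$ have the same parity, then $\langle\gamma(n),s(m)-s(n)\rangle\ge0$. Consequently $\langle\gamma(n),\bar s(n)-s(n)\rangle\ge0$.*

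*Proof.* We put $s(n):=\bar s(n)+\varepsilon q(n)$. Steps I to III define $q(n)$ and establish (i) and (ii). Step IV verifies (iii).

I. Let $\theta:=(abc^2)^{1/16}$ and $\kappa:=\min_{n=1,2}\big(g_n(\theta)-g_n(\theta^2)\big)>0$. Set $p_0:=1$. Given $p_{n-1}\in(0,1]$, consider the strictly convex function

$$x\mapsto f_n(x)-g_n(\theta)x+\kappa p_{n-1}x^2/2.$$

Its right derivative is negative at $\theta^2$ and positive at $\theta$. It therefore has a minimizer $x_n\in[\theta^2,\theta]$, and we set $p_n:=x_np_{n-1}$. Then $\theta^{2n}\le p_n\le\theta^n$.

Let $q_3(n):=p_n$ and $Q_n(p):=\kappa p^2/2-g_n(\theta)p$. The minimality of $x_n$ says that

$$\gamma_3(n):=-Q_n'(p_n)\in\partial f_n(p_n/p_{n-1}).$$

II. Set $q_4(0):=q_5(0):=\varepsilon$. In step $n$, multiply these two entries by $(a,b)$ if $n\equiv1\pmod4$, by $(b,a)$ if $n\equiv3\pmod4$, and by $(c,c)$ if $n$ is even. Let $\gamma_4(n)$ and $\gamma_5(n)$ be the values of $g_n$ at these factors. Four steps multiply each entry by $\theta^{16}$. Hence both entries are $O(\varepsilon\theta^{4n})$ and so $O(\varepsilon p_n^2)$.

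III. Define $q_1(n)$ and $q_2(n)$ by the nonsingular linear system

$$q_+(n)=0,\qquad\pi_1(n)q_1(n)+\pi_2(n)q_2(n)=Q_n(p_n).$$

Then $q(n)=O(p_n)$. For small $\varepsilon$ all $s(n)$ are positive probability vectors, and (i) holds.

For $i=1,2$, the ratio $s_i(n)/s_i(n-1)$ differs by $O(\varepsilon p_n)$ from $\xi_i$ or $1/\xi_i$, according to parity. By the choice of $\xi_i$ and by (2.1), any subgradient of $f_n$ at this ratio satisfies $\gamma_i(n)=\pi_i(n)+O(\varepsilon p_n)$. This proves (ii).

IV. Let $m\ne n$ have the same parity, and put $P:=\max(p_m,p_n)$. Steps I to III give

$$\begin{aligned}\langle\gamma(n),q(m)-q(n)\rangle&=Q_n(p_m)-Q_n(p_n)-Q_n'(p_n)(p_m-p_n)+O(\varepsilon P^2)\\&=\tfrac\kappa2(p_m-p_n)^2+O(\varepsilon P^2).\end{aligned}$$

Since $|p_m-p_n|\ge(1-\theta)P$, this is positive for all such $m$ and $n$ once $\varepsilon$ is small. Letting $m\to\infty$ gives the second part of (iii). □

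**Theorem 4.2** (Stalling above the minimum). *Let $f$ be strictly convex and not admissible. Then there is a two-set problem in $\Delta_5$ whose AM sequence is unique and positive, has convergent odd-step and even-step subsequences, and satisfies $\lim_n d_n>d^*$.*

*Proof.* Step I chooses the parameters, step II defines the sets, and step III exhibits a better pair.

I. By Lemma 2.2 (i), one of the functions $u\mapsto g_1(e^u)$ and $u\mapsto g_2(e^u)$ is not concave. An example for $\tilde f$ becomes one for $f$ when we interchange the sets and start at $s(1)$. So we may assume that the first function is not concave.

A monotone midpoint concave function is concave. Hence there are $a,b>0$ such that $\xi:=\sqrt{ab}$ satisfies $g_1(a)+g_1(b)>2g_1(\xi)$. By (2.1), $g_2(c)\to f(\xi)-\xi g_1(\xi)$ as $c\nearrow1/\xi$. We can thus fix $c<1/\xi$ with

$$3\delta:=\xi\big(g_1(a)+g_1(b)\big)+2g_2(c)-2f(\xi)>0. \tag{4.1}$$

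Since $abc^2<1$, Lemma 4.1 applies.

II. Define $v=(v_1,v_2,0,\xi,\xi)$ and $v'=(v_1',v_2',0,1,1)$ by $v_+=v'_+=0$ and

$$\sum_{i=1}^2\pi_i(1)v_i=\delta-\xi\big(g_1(a)+g_1(b)\big),\qquad\sum_{i=1}^2\pi_i(2)v_i'=\delta-2g_2(c). \tag{4.2}$$

By Lemma 4.1 (ii), $\langle\gamma(n),v\rangle$ for odd $n$ and $\langle\gamma(n),v'\rangle$ for even $n$ equal $\delta+O(\varepsilon)$. Fix $\varepsilon$ so small that all these numbers are positive.

For small $\eta>0$, the vectors $\sigma+\eta v$ and $\tau+\eta v'$ lie in $\Delta_5$. We take the closed convex hulls

$$\mathcal M_1:=\overline{\operatorname{conv}}\{\sigma+\eta v,\,s(1),\,s(3),\dots\},\qquad\mathcal M_2:=\overline{\operatorname{conv}}\{\tau+\eta v',\,s(0),\,s(2),\dots\}.$$

By Lemma 4.1 (iii) and the choice of $\varepsilon$, the inequality $\langle\gamma(n),u-s(n)\rangle\ge0$ holds for all generators $u$ of $\mathcal M_n$, and hence on $\mathcal M_n$. By (2.2), $(s(n))$ is the unique AM sequence of $(s(0),\mathcal M_1,\mathcal M_2)$. Its two subsequences converge to $\sigma$ and $\tau$, so lower semicontinuity gives $\lim_nd_n\ge D_f(\sigma\,|\,\tau)$.

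III. For $i=1,2$, the function $\mathfrak f$ is differentiable at $(\sigma_i,\tau_i)$ with gradient $(\pi_i(1),\pi_i(2))$. Using (4.2) and (4.1), we find

$$\begin{aligned}D_f(\sigma+\eta v\,|\,\tau+\eta v')-D_f(\sigma\,|\,\tau)&=\eta\Big(\sum_{i=1}^2\big(\pi_i(1)v_i+\pi_i(2)v_i'\big)+2f(\xi)\Big)+o(\eta)\\&=-\delta\eta+o(\eta).\end{aligned}$$

For small $\eta$ it follows that $d^*<D_f(\sigma\,|\,\tau)\le\lim_nd_n$. □

Theorems 3.3 and 4.2 combine to give the main result of the paper.

**Theorem 4.3** (Range of the Csiszár–Tusnády theorem). *For a strictly convex function $f:(0,\infty)\to\mathbb R$ the following statements are equivalent.*

*(i) The function $f$ is twice continuously differentiable, $xf''(x)$ is nonincreasing and $x^2f''(x)$ is nondecreasing.*

*(ii) For every $k$ and every AM sequence of a two-set problem in $\Delta_k$, the pairs $(s(2n+1),s(2n))$ converge to a closest pair, and $d_n-d^*=o(1/n)$.*

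*(iii) For every AM sequence of a two-set problem in $\Delta_5$, we have $d_n\to d^*$.*

*Proof.* Statement (i) implies (ii) by Theorem 3.3, and (ii) implies (iii). Statement (iii) implies (i) by Theorem 4.2. □

**Example 4.4.** For Pearson's $\chi^2$-divergence, $f(x)=(x-1)^2$, the procedure can stall even though the two sets share a positive vector. Apply Lemma 4.1 with $a>2\xi_2$, $c>1/\xi_1$ and $b<1/(ac^2)$. Then

$$\tfrac12\big(g_1(a)+g_1(b)\big)=a+b-2>\max_i\pi_i(1),\qquad g_2(c)>\max_i\pi_i(2).$$

On the other hand, $\langle\gamma(n),s(n)\rangle\le\max_i\pi_i(n)+O(\varepsilon)$. For small $\varepsilon$, every positive $u\in\Delta_5$ close enough to $(0,0,0,\frac12,\frac12)$ therefore satisfies $\langle\gamma(n),u-s(n)\rangle>0$ for all $n$.

Let $\mathcal M_1$ be the closed convex hull of such a vector $u$ and the odd iterates, and $\mathcal M_2$ that of $u$ and the even iterates. By (2.2), $(s(n))$ is the AM sequence. Here $d^*=0$, whereas $\lim_nd_n\ge D_f(\sigma\,|\,\tau)>0$. ◇

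## 5 Alternating f-projections in the first argument

Example 2.1 permits a second reading of the IPF procedure, in which the same function $f$ is used in every step. In a *one-sided sequence* of a two-set problem, $s(0)=t$ and $s(n)$ is an f-projection of $s(n-1)$ on $\mathcal M_n$ for all $n\ge1$.

We call $f$ *symmetric* when $f(x)-\tilde f(x)$ is a constant multiple of $x-1$. Then $D_f$ is symmetric on probability vectors, and one-sided sequences coincide with AM sequences. Without symmetry, the bound of two accumulation points known from the IPF procedure is lost.

**Theorem 5.1** (Long cycles). *Let $f$ be strictly convex and not symmetric. Then there is a two-set problem, whose sets are polytopes of positive vectors, such that the one-sided sequence is unique and its even-step subsequence is periodic and not constant.*

*Proof.* Step I extracts two different numbers from the asymmetry. Steps II and III turn them into a rotating pattern, and step IV defines the sets. Let $g:=f'_+$ and $\tilde g:=\tilde f'_+$.

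I. For a smooth function $\varrho\ge0$ with compact support in $(0,\infty)$ put

$$\Gamma_0(y):=\int g(y/x)\varrho(x)\,dx,\qquad\Gamma_1(y):=\int xg(xy)\varrho(x)\,dx.$$

A substitution moves $y$ into the argument of $\varrho$, so both functions are smooth. By (2.1), $g(1/x)=\tilde f(x)-x\tilde g(x)$ almost everywhere. Differentiation and an integration by parts give

$$w_0:=\Gamma_0'(1)=\int g(1/x)\,(x\varrho)'\,dx=-\int\tilde g\,(x^2\varrho)'\,dx,\qquad w_1:=\Gamma_1'(1)=-\int g\,(x^2\varrho)'\,dx.$$

If $w_0=w_1$ for all $\varrho$, then $g-\tilde g$ is constant almost everywhere. Since $f(1)=\tilde f(1)$, the function $f$ would be symmetric. We can thus fix $\varrho$ with $w_0\ne w_1$.

II. For an integer $N\ge3$ let $\vartheta:=2\pi/N$ and $\omega:=e^{\mathrm i\vartheta}$. For $\zeta\in\mathbb C$ put

$$H:=w_0(1-\bar\zeta\omega)+w_1\zeta(\bar\zeta-1).$$

The real polynomial $(1-r)(w_0-w_1r)$ has a simple zero at $r=1$, so it is negative at some real $r$. For large $N$, the choice

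$$\zeta:=r+\mathrm i\,\frac{w_0r\sin\vartheta}{w_0\cos\vartheta-w_1}$$

makes $H$ real. As $N\to\infty$, we have $H\to(1-r)(w_0-w_1r)$. Fix $N$ with $H<0$.

III. For $x>0$ and small $\varepsilon>0$ define the positive $2N$-periodic sequence

$$v_{2j}(x):=1+\varepsilon\operatorname{Re}\omega^j,\qquad v_{2j+1}(x):=x\big(1+\varepsilon\operatorname{Re}(\zeta\omega^j)\big).$$

Its ratios are $v_{2j}/v_{2j-1}=A_j/x$ and $v_{2j+1}/v_{2j}=xB_j$, where $A_j$ and $B_j$ do not depend on $x$ and

$$A_j=1+\varepsilon\operatorname{Re}\big((1-\zeta\bar\omega)\omega^j\big)+O(\varepsilon^2),\qquad B_j=1+\varepsilon\operatorname{Re}\big((\zeta-1)\omega^j\big)+O(\varepsilon^2).$$

For $l=1,\dots,N-1$ put

$$\Phi_l(x):=\sum_{i=1}^{2N}g\Big(\frac{v_i(x)}{v_{i-1}(x)}\Big)\big(v_{i+2l}(x)-v_i(x)\big).$$

We have $\sum_{j=1}^N\omega^j=0$, and $\sum_{j=1}^N\operatorname{Re}(z\omega^j)\,\omega^j=N\bar z/2$ for $z\in\mathbb C$. Hence

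$$\begin{aligned}\int\Phi_l\,\varrho\,dx&=\varepsilon\operatorname{Re}\Big((\omega^l-1)\sum_{j=1}^N\big(\Gamma_0(A_j)+\zeta\,\Gamma_1(B_j)\big)\omega^j\Big)\\&=\tfrac12N\varepsilon^2H\,(\cos l\vartheta-1)+O(\varepsilon^3).\end{aligned}$$

Fix $\varepsilon$ so small that these $N-1$ integrals are positive.

IV. As $g$ is monotone, the integrals are limits of Riemann sums. So there are finitely many points $x_m>0$ and weights $\lambda_m>0$ with $\sum_m\lambda_m\Phi_l(x_m)>0$ for all $l$. Define

$$s_{i,m}(n):=\lambda_mv_{i+n}(x_m),\qquad i=1,\dots,2N.$$

The total mass does not depend on $n$, and we scale the weights to make it $1$.

Let $\mathcal M_1$ and $\mathcal M_2$ be the convex hulls of the odd and the even terms of this periodic sequence. With $\gamma_{i,m}(n):=g(s_{i,m}(n)/s_{i,m}(n-1))$, a shift of the index $i$ gives

$$\langle\gamma(n),s(n+2l)-s(n)\rangle=\sum_m\lambda_m\Phi_l(x_m)>0.$$

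By (2.2), $(s(n))$ is the unique one-sided sequence starting at $s(0)$. Its even-step subsequence has period $N$ and is not constant. □

**Corollary 5.2** (Convergence of one-sided sequences). *Let $f$ be strictly convex. The pairs $(s(2n+1),s(2n))$ converge to a closest pair for every one-sided sequence of every two-set problem if and only if $f$ is symmetric and admissible.*

*Proof.* Symmetry is necessary by Theorem 5.1. For symmetric $f$, Theorems 3.3 and 4.2 apply, and the limit pair constructed for Theorem 4.2 is not a closest pair. □

**Remark 5.3.** Passing from $f$ to $\tilde f$ replaces the index $\nu$ of a power divergence by $1-\nu$. So Hellinger distance is the only power divergence with the property of Corollary 5.2. Jensen–Shannon divergence and Jeffreys divergence have it as well. Through Example 2.1, each of the three yields the theorem of [9] on the two accumulation points of the IPF sequence. ◇

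## 6 Conclusion and perspectives

On finite spaces, alternating minimization of a strictly convex f-divergence obeys a dichotomy (Theorem 4.3). Under condition (1.1) it solves every two-set problem with excess divergence $o(1/n)$, and the limit depends continuously on the positive starting vector (Theorem 3.3, Corollary 3.4). Otherwise it can stall on five points (Theorem 4.2). If only f-projections in the first argument are used, symmetry is needed in addition (Corollary 5.2).

Some questions are left open. The sets in Theorem 4.2 are generated by infinitely many points, whereas the polytopes of Example 2.1 produce the same sequence for every $f$. Which functions $f$ succeed on all pairs of polytopes? Can the odd-step and even-step subsequences of a positive AM sequence fail to converge when $f$ is not admissible? Finally, for I-divergence the convergence of the values in [6] holds on general measurable spaces. Our proof relies on the finite-dimensional multipliers of Lemma 3.1, and we do not know whether condition (1.1) suffices in that generality.
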